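# A Derivative-Free Proof of the Attraction Criterion for Fuzzy c-Means

Claude

*Autonomous unpublished manuscript*

**Abstract**

Höppner and Klawonn gave a condition on memberships and distances under which a fixed point of the fuzzy c-means (FCM) iteration is attractive, and hence a local minimum of the objective function. Their proof calculates and estimates the derivative of the iteration. We prove the same criterion, with the same constant and for every fuzzifier, by comparing two sets of prototypes directly. The normalization of the memberships cancels in a cross ratio, and the average of this cross ratio over the clusters is the factor by which a membership changes. Only continuity, the triangle inequality, $1+t\le e^t$ and Bernoulli's inequality are needed. The argument also allows a weaker hypothesis and yields an explicit zone of convergence.

**Keywords:** fuzzy c-means, convergence, contraction, attractive fixed point, cross ratio, local minimum

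## 1 Introduction

Given data $X=\{x_1,\dots,x_n\}\subset\mathcal X=\mathbb R^{\mathrm{DIM}}$, the fuzzy c-means algorithm [4, 1] looks for prototypes $\mathbf q=(q_1,\dots,q_c)\in\mathcal X^c$ and a membership matrix $U=[u_{i,j}]$ that minimize

$$J_{FCM}(\mathbf q,U)=\sum_{j=1}^n\sum_{i=1}^c u_{i,j}^m\left(\|x_j-q_i\|^2+\varepsilon\right),\qquad u_{i,j}\ge0,\quad\sum_{i=1}^c u_{i,j}=1. \tag{1}$$

Here $m>1$ is the fuzzifier, and $\varepsilon\ge0$ is a regularizing constant that is zero in classical FCM. The algorithm optimizes memberships and prototypes in turn. This decreases (1), but the iteration may end in a saddle point [1, 2].

Tests for local optimality based on Hessian matrices were given by Ismail and Selim [10] and by Kim, Bezdek and Hathaway [11]. Yu, Cheng and Huang [13] used the stability of fixed points to study the choice of $m$, and Gröll and Jäkel [6] proved convergence by treating FCM as a descent method. The main theorem of Höppner and Klawonn [8, Theorem 10] requires no test of definiteness. It forms one weighted average $a_s$ per cluster and states that the iteration is a contraction near a fixed point whenever $\|a\|_2<1$.

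The proof in [8] is the only one known to us. It differentiates the memberships, written as quotients of sums of products of distances. It then differentiates the prototype update, estimates the resulting inner products, and passes from the derivative to a Lipschitz bound. We obtain the Lipschitz bound directly, from one inequality for memberships and one identity for weighted means. No result of [8] and no convergence theorem is assumed.

The criterion, the idea of centering the data at the prototype, and the link between attraction and minimality are due to [8]. Cancelling normalizations by cross ratios is familiar from Hilbert's projective metric [3]. Bounding distances to moving prototypes by the triangle inequality is a known way to accelerate c-means algorithms [5, 12]. Our contribution is to combine these devices into a short proof.

Section 2 fixes the notation, and section 3 presents the criterion. Section 4 treats the objective function and shows that attractive fixed points are strict local minima. We conclude in section 5. The proofs are collected in the appendices.

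## 2 The FCM Iteration

We set $\kappa=\frac{2}{m-1}$ and turn a distance $r>0$ into the dissimilarity

$$D(r)=(r^2+\varepsilon)^{\kappa/2}+\varepsilon',\qquad\varepsilon,\varepsilon'\ge0. \tag{2}$$

This covers classical FCM as well as both regularizing constants of [8]. Apart from being positive and continuous, $D$ enters the proof of the criterion only through the evident property

$$\lambda\ge1,\quad r'\le\lambda r\quad\Longrightarrow\quad D(r')\le\lambda^\kappa D(r). \tag{3}$$

Let $r_{i,j}(\mathbf q)=\|x_j-q_i\|$, and let $\Omega\subset\mathcal X^c$ be the open set on which all these distances are positive. As in [7, 8], we regard one FCM step as a mapping $\Phi=(\Phi_1,\dots,\Phi_c)$ of the prototypes alone:

$$u_{s,j}(\mathbf q)=\frac{D(r_{s,j}(\mathbf q))^{-1}}{\sum_{i=1}^c D(r_{i,j}(\mathbf q))^{-1}},\qquad\Phi_s(\mathbf q)=\frac{\sum_{j=1}^n u_{s,j}(\mathbf q)^m\,x_j}{\sum_{j=1}^n u_{s,j}(\mathbf q)^m}. \tag{4}$$

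These functions are continuous on $\Omega$, all memberships are positive, and

$$\sum_{j=1}^n u_{s,j}(\mathbf q)^m\,\bigl(x_j-\Phi_s(\mathbf q)\bigr)=0. \tag{5}$$

For $\nu\in\{2,\infty\}$ we write $\|\mathbf q\|_\nu$ for the $\nu$-norm of $(\|q_1\|,\dots,\|q_c\|)$. Thus $\|\cdot\|_2$ is the Euclidean norm on $\mathcal X^c$. A fixed point $\mathbf p$ of $\Phi$ is *attractive* with respect to $\|\cdot\|_\nu$ if there are a closed ball $B\subset\Omega$ of positive radius around $\mathbf p$ and an $\alpha<1$ such that $\Phi(B)\subset B$ and

$$\forall\,\mathbf q,\mathbf q'\in B:\quad\|\Phi(\mathbf q')-\Phi(\mathbf q)\|_\nu\le\alpha\,\|\mathbf q'-\mathbf q\|_\nu. \tag{6}$$

The inclusion $\Phi(B)\subset B$ already follows from (6) with $\mathbf q=\mathbf p$. So does the convergence to $\mathbf p$ of every iteration sequence that starts in $B$.

Finally, we recall Bernoulli's inequality, which is strict for $t\ne1$:

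$$\forall t\ge0:\quad t^m\ge1+m(t-1). \tag{7}$$

## 3 Attractive Fixed Points

**Theorem 1** *Let $m>1$, let $\mathbf p\in\Omega$ be a fixed point of $\Phi$, and write $u_{s,j}=u_{s,j}(\mathbf p)$. Define $a\in\mathbb R^c$ by*

$$a_s=\frac{2m}{m-1}\cdot\frac{\sum_{j=1}^n u_{s,j}^m\left(1-u_{s,j}+\sum_{i\ne s}u_{i,j}\frac{\|x_j-p_s\|}{\|x_j-p_i\|}\right)}{\sum_{j=1}^n u_{s,j}^m}. \tag{8}$$

*If $\nu\in\{2,\infty\}$ and $\|a\|_\nu<1$, then $\mathbf p$ is attractive with respect to $\|\cdot\|_\nu$.*

The case $\nu=2$ is Theorem 10 of [8]. The assumption $\mathbf p\in\Omega$ is implicit there: for $c\ge2$ every distance occurs as a denominator in (8), and for $c=1$ the mapping $\Phi$ is constant.

The difficulty is that a membership depends on all prototypes through the denominator in (4). Let us fix a datum, omit its index, and mark the quantities belonging to a second tuple $\mathbf q'$ by a prime. Both denominators cancel in the cross ratio

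$$R_i:=\frac{u_s}{u_s'}\cdot\frac{u_i'}{u_i}=\frac{D(r_i)}{D(r_i')}\cdot\frac{D(r_s')}{D(r_s)}. \tag{9}$$

The right-hand side is controlled by the triangle inequality. The middle expression shows that $\sum_i u_iR_i=u_s/u_s'$. Together, these two facts give

**Lemma 1** *For $\mathbf q,\mathbf q'\in\Omega$ let*

$$b_{s,j}(\mathbf q,\mathbf q')=u_{s,j}(\mathbf q')^m\sum_{i\ne s}u_{i,j}(\mathbf q)\left(\frac1{r_{i,j}(\mathbf q)}+\frac1{r_{s,j}(\mathbf q')}\right).$$

*Then*

$$u_{s,j}(\mathbf q')^m-u_{s,j}(\mathbf q)^m\le m\kappa\;b_{s,j}(\mathbf q,\mathbf q')\,\|\mathbf q'-\mathbf q\|_\infty. \tag{10}$$

A change in the weight of $x_j$ moves a weighted mean in proportion to the distance of $x_j$ from that mean. The product $b_{s,j}(\mathbf p,\mathbf p)\,\|x_j-p_s\|$ is exactly the $j$-th term in the numerator of (8), and this is how Theorem 1 follows. No inner product is used, so the theorem holds for the iteration (4) with any norm on $\mathcal X$, differentiable or not.

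For classical FCM with $m\le3$ we have $\kappa\ge1$ and therefore $r_s/r_i=(u_i/u_s)^{1/\kappa}\le1/u_s$. The bracket in (8) is then at most $(1-u_s)(1+1/u_s)=1/u_s-u_s$. This gives the condition on memberships alone that is stated in [8, Corollary 1].

Since (10) is valid for finite displacements, we can also specify a ball on which $\Phi$ contracts. No radius is given in [8].

**Observation 1** *In the situation of Theorem 1, choose $\theta\in(0,1)$ such that*

$$\alpha:=\left(\frac{1+\theta}{1-\theta}\right)^{\frac{5m+1}{m-1}}\|a\|_\nu<1.$$

*Then (6) holds on the ball around $\mathbf p$ with radius $\theta\min_{i,j}\|x_j-p_i\|$.*

The hypothesis for $\nu=\infty$ asks only that each $a_s$ be below 1. To see that it applies to more fixed points, take classical FCM with $m=2$, $X=\{\pm1,\pm\sqrt{21}\}$ and $\mathbf p=(-3,3)$. The membership of $x$ in the second cluster is $(x+3)^2/(2x^2+18)$. For $s=2$ the two pairs of data contribute the following exact values.

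| data | $\sum_j u_{2,j}^2(x_j-3)$ | upper sum in (8) | lower sum in (8) |
|---|---|---|---|
| $\pm1$ | $-1.44$ | $0.288$ | $0.68$ |
| $\pm\sqrt{21}$ | $1.44$ | $0.056$ | $0.92$ |

By symmetry, $\mathbf p$ is a fixed point and $a_1=a_2=4\cdot0.344/1.6=0.86$. Hence $\|a\|_\infty<1<\|a\|_2$.

## 4 Descent of the Objective Function

Theorem 1 does not depend on this section. From now on we take $\varepsilon'=0$, as the calculations concerning the objective function in [8] do (see equation (37) there).

### 4.1 Fuzzy c-Means

The optimality of the membership update is classical [1]. We include it because it follows at once from (7).

**Lemma 2** *Let $d_1,\dots,d_c>0$. Among all $v\in[0,1]^c$ with $\sum_iv_i=1$, the unique minimizer of $\sum_iv_i^md_i$ is the vector $u$ with $u_i$ proportional to $d_i^{-1/(m-1)}$.*

Let $\mathcal U(\mathbf q)$ be the membership matrix given by (4), and let $J(\mathbf q)=J_{FCM}(\mathbf q,\mathcal U(\mathbf q))$. Near an attractive fixed point, $J$ decreases along sequences that converge to this point. This leads to

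**Theorem 2** *If $\mathbf p$ is an attractive fixed point of $\Phi$, then $\mathbf p$ is a strict local minimum of $J$, and $(\mathbf p,\mathcal U(\mathbf p))$ is a strict local minimum of $J_{FCM}$.*

The limit argument in the proof is a direct form of that for [8, Theorem 3]. Applied to any continuous function that is monotone under an iteration, it shows that attractive fixed points are local extrema.

### 4.2 Other Algorithms

By standard arguments, Lemma 2 also gives two results of [8] that go beyond FCM. Let the distances $d_{s,j}(\mathbf q)$ be arbitrary positive differentiable functions, and let $J=\sum_{s,j}u_{s,j}^md_{s,j}$. The memberships are either *probabilistic*, as in Lemma 2, or *possibilistic*, that is, $u_{s,j}=d_{s,j}^{-1/(m-1)}$.

**Observation 2** ([8, Theorem 1]) *For both kinds of memberships, $\nabla J$ is a constant multiple of $\sum_{s,j}u_{s,j}^m\nabla d_{s,j}$. Hence, if an update $\Phi$ satisfies $\sum_ju_{s,j}(\mathbf q)^m(\nabla d_{s,j})(\Phi(\mathbf q))=0$ for all $s$, its fixed points are stationary points of $J$.*

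In the axis-parallel Gustafson–Kessel algorithm (AGK), a prototype consists of a centre $z_s$ and weights $g_{s,l}>0$ with $\prod_{l=1}^{\mathrm{DIM}}g_{s,l}=1$. The distances are $d_{s,j}=\sum_lg_{s,l}(x_{j,l}-z_{s,l})^2+\varepsilon$. One step computes the probabilistic memberships, the weighted means $z_s'$ as in (4), and

$$S_{s,l}=\sum_{j=1}^n u_{s,j}^m(x_{j,l}-z'_{s,l})^2,\qquad g'_{s,l}=\frac{\left(\prod_kS_{s,k}\right)^{1/\mathrm{DIM}}}{S_{s,l}}.$$

**Observation 3** ([8, Theorem 7]) *If no coordinate is constant on $X$, every AGK step that changes the prototypes strictly decreases $J$.*

## 5 Conclusion

We have proved the attraction criterion of Höppner and Klawonn without differentiating memberships, distances or the iteration. The results are as follows:

- The criterion follows from an averaged cross ratio and an identity for weighted means. The regularizing constants need not be neglected.
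- The weaker condition $\max_sa_s<1$ already gives a contraction, in the maximum norm, and excludes a saddle point.
- The same estimate provides an explicit ball of initializations from which FCM converges to the fixed point.

## A Proofs

**Proof of Lemma 1:** We use the notation of (9) and set $\delta=\|\mathbf q'-\mathbf q\|_\infty$. By the triangle inequality,

$$r_i'\le r_i+\delta\le e^{\delta/r_i}\,r_i,\qquad r_s\le r_s'+\delta\le e^{\delta/r_s'}\,r_s'.$$

Applying (3) to both factors on the right of (9) gives

$$R_i\ge e^{-\kappa\delta(1/r_i+1/r_s')}\ge1-\kappa\delta\left(\frac1{r_i}+\frac1{r_s'}\right).$$

Since $\sum_iu_i=\sum_iu_i'=1$ and $R_s=1$, we obtain

$$1-\frac{u_s}{u_s'}=\sum_{i\ne s}u_i(1-R_i)\le\kappa\delta\sum_{i\ne s}u_i\left(\frac1{r_i}+\frac1{r_s'}\right).$$

By (7), $1-(u_s/u_s')^m$ is at most $m$ times the left-hand side. Multiplication by $(u_s')^m$ yields (10). ■

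**Proof of Theorem 1:** For $\mathbf q,\mathbf q'\in\Omega$, equations (4) and (5) give

$$\Phi_s(\mathbf q')-\Phi_s(\mathbf q)=\frac{\sum_j\bigl(u_{s,j}(\mathbf q')^m-u_{s,j}(\mathbf q)^m\bigr)\bigl(x_j-\Phi_s(\mathbf q)\bigr)}{\sum_ju_{s,j}(\mathbf q')^m}.$$

We apply Lemma 1 to $(\mathbf q,\mathbf q')$ and to $(\mathbf q',\mathbf q)$, and find

$$\|\Phi_s(\mathbf q')-\Phi_s(\mathbf q)\|\le L_s(\mathbf q,\mathbf q')\,\|\mathbf q'-\mathbf q\|_\infty, \tag{11}$$

where

$$L_s(\mathbf q,\mathbf q')=m\kappa\,\frac{\sum_j\max\{b_{s,j}(\mathbf q,\mathbf q'),\,b_{s,j}(\mathbf q',\mathbf q)\}\;\|x_j-\Phi_s(\mathbf q)\|}{\sum_ju_{s,j}(\mathbf q')^m}. \tag{12}$$

The vector $L=(L_1,\dots,L_c)$ is continuous on $\Omega\times\Omega$. Because $\Phi_s(\mathbf p)=p_s$ and $\sum_{i\ne s}u_{i,j}=1-u_{s,j}$, we have $L(\mathbf p,\mathbf p)=a$. So for any $\alpha$ with $\|a\|_\nu<\alpha<1$ there is a closed ball $B\subset\Omega$ around $\mathbf p$ such that $\|L\|_\nu\le\alpha$ on $B\times B$. Taking the $\nu$-norm over $s$ in (11) and using $\|\cdot\|_\infty\le\|\cdot\|_\nu$ gives (6). ■

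**Proof of Observation 1:** Let $B$ be the stated ball and $\lambda=\frac{1+\theta}{1-\theta}$. On $B$, every distance $r_{i,j}$ lies between $1-\theta$ and $1+\theta$ times its value at $\mathbf p$. In particular, $B\subset\Omega$. By (3), every dissimilarity lies between $(1-\theta)^\kappa$ and $(1+\theta)^\kappa$ times its value at $\mathbf p$. By (4), every membership lies between $\lambda^{-\kappa}$ and $\lambda^\kappa$ times its value at $\mathbf p$.

Suppose that $\mathbf q$, $\mathbf q'$ and $\Phi(\mathbf q)$ belong to $B$, and compare (12) with its value at $(\mathbf p,\mathbf p)$. The maximum grows by a factor of at most $\lambda^{\kappa(m+1)}/(1-\theta)$, the norm by at most $1+\theta$, and the reciprocal of the denominator by at most $\lambda^{\kappa m}$. Therefore

$$L_s(\mathbf q,\mathbf q')\le\lambda^{\kappa(2m+1)+1}a_s=\lambda^{\frac{5m+1}{m-1}}a_s,$$

and (11) gives the inequality in (6) for this pair. The choice $\mathbf q=\mathbf p$ is admissible and shows that $\Phi(B)\subset B$. Hence every pair $\mathbf q,\mathbf q'\in B$ is admissible. ■

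**Proof of Lemma 2:** Inequality (7) with $t=v_i/u_i$ gives

$$v_i^md_i\ge u_i^md_i+m\,u_i^{m-1}d_i\,(v_i-u_i),$$

with equality only if $v_i=u_i$. The factor $u_i^{m-1}d_i$ does not depend on $i$, so the last terms sum to zero. ■

**Proof of Theorem 2:** Let $B$ be as in (6) and $\mathbf q\in B$. Expanding the squares in (1) and using (5), we get

$$J(\mathbf q)=J_{FCM}(\Phi(\mathbf q),\mathcal U(\mathbf q))+\sum_{s,j}u_{s,j}(\mathbf q)^m\,\|q_s-\Phi_s(\mathbf q)\|^2.$$

By Lemma 2, the first term on the right is at least $J(\Phi(\mathbf q))$. Thus $J(\mathbf q)\ge J(\Phi(\mathbf q))$, and the inequality is strict unless $\mathbf q$ is a fixed point.

Now let $\mathbf q\ne\mathbf p$. The iterates $\Phi^t(\mathbf q)$ stay in $B$ and converge to $\mathbf p$, so $\mathbf q$ is not a fixed point. By continuity,

$$J(\mathbf q)>J(\Phi(\mathbf q))\ge\lim_{t\to\infty}J(\Phi^t(\mathbf q))=J(\mathbf p).$$

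Finally, for every $\mathbf q\in B$ and every membership matrix $U$, Lemma 2 gives $J_{FCM}(\mathbf q,U)\ge J(\mathbf q)\ge J(\mathbf p)$. Equality holds throughout only for $(\mathbf q,U)=(\mathbf p,\mathcal U(\mathbf p))$. ■

## B Proofs concerning Other Algorithms

**Proof of Observation 2:** In the probabilistic case we use the tangency argument known from majorization methods [9]. Fix $\mathbf p$. By Lemma 2, the differentiable function

$$\mathbf q\mapsto\sum_{s,j}u_{s,j}(\mathbf p)^md_{s,j}(\mathbf q)-J(\mathbf q)$$

is non-negative, and it vanishes at $\mathbf p$. Its gradient at $\mathbf p$ is therefore zero, which is the claim with constant 1. In the possibilistic case $J=\sum_{s,j}d_{s,j}^{-1/(m-1)}$, and the chain rule gives the claim with constant $-1/(m-1)$. ■

**Proof of Observation 3:** Keep the memberships fixed. Up to an additive constant, cluster $s$ with an arbitrary centre $z$ and admissible weights $g$ contributes

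$$\sum_lg_lS_{s,l}+\Bigl(\sum_ju_{s,j}^m\Bigr)\sum_lg_l(z_l-z'_{s,l})^2$$

to the objective function. All $S_{s,l}$ are positive, because the memberships are positive and no coordinate is constant.

By the inequality of arithmetic and geometric means, the first term is at least $\mathrm{DIM}\cdot(\prod_lS_{s,l})^{1/\mathrm{DIM}}$. Equality holds exactly when all products $g_lS_{s,l}$ agree, that is, for $g=g_s'$. The second term is non-negative and vanishes exactly for $z=z_s'$. The new prototypes are thus the unique minimizer, so any change of prototypes strictly decreases the objective function. By Lemma 2, the subsequent membership update does not increase it. ■
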